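# Regret Bounds for Gaussian Process Bandit Optimization with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for Gaussian process bandits are expressed through the maximum information gain $\gamma_T$ of a kernel that the algorithm is assumed to know. Tran-The et al. (2022) showed that expected improvement needs neither the RKHS norm nor the noise level. We determine the cumulative regret when the kernel is withheld as well, and is known only to be stationary and Hölder continuous.

If $\gamma_T=O(T^\alpha)$, the optimal regret exponent rises from $(1+\alpha)/2$ to $(2+2\alpha)/(3+\alpha)$, which always exceeds $2/3$. The lower bound holds for a fixed kernel and a fixed objective. If the kernel is one of $N$ given candidates with $\gamma_T\le\gamma$, the minimax regret is
$$\min\{\sqrt{N\gamma T},\ (\gamma\ln eN)^{1/3}T^{2/3},\ (\gamma T)^{2/3},\ T\}$$
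up to an arbitrarily small power of $T$. Hence no way of learning a general stationary kernel, combined with any acquisition function, retains a guarantee of the form $\mathrm{poly}(\gamma_T)\sqrt T$.

## 1 Introduction

Many tasks in robotics, experimental design and machine learning come down to maximizing an expensive function $f$ from noisy evaluations at points $x_1,x_2,\dots$ chosen one after another. The usual measure of performance is the *cumulative regret*
$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big).$$

Gaussian process (GP) bandit optimization assumes that $f$ lies in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. When $k$ is known and Hölder continuous, the theory is essentially complete: the minimax regret is $\sqrt{T\gamma_T}$ up to logarithms (Valko et al., 2013; Li and Scarlett, 2022; Ma and Scarlett, 2026). In applications, however, the norm of $f$, the noise level and the kernel are all unknown.

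Tran-The et al. (2022) removed the first two requirements. Their expected improvement algorithm, GP-EI, is told neither quantity, and the points it *reports* have total regret $O(\gamma_T\sqrt T)$. Takeno et al. (2025) obtained the same order for the points it *queries*. Both analyses need the kernel.

Wang and de Freitas (2014), Berkenkamp et al. (2019) and Ziomek et al. (2024) allow unknown lengthscales, but rely on the resulting function classes being nested. Liu and Singh (2023) show that unknown Matérn smoothness has a cost. Their candidate kernels have very different information gains, so their result leaves open that knowing $\gamma_T$ would be enough.

*Can a guarantee such as $\gamma_T\sqrt T$ survive when the algorithm knows the information gain but not the kernel, and if not, what replaces it?* We answer both questions for stationary kernels. Our contributions are as follows.

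- We find the optimal regret exponent for an unknown kernel with $\gamma_T=O(T^\alpha)$. For information gain growing as it does for the Matérn-$\nu$ kernel, it is $\frac{2\nu+2d}{3\nu+2d}$, against $\frac{\nu+d}{2\nu+d}$ for a known kernel.
- We find the minimax regret for every number $N$ of candidate kernels. One of two simple strategies is always optimal in exponent: add all the candidates together, or explore blindly and then commit.
- We develop a lower bound technique for adaptive queries. It hides a planted constraint satisfaction problem in the digits of one real variable and compares priors through their low-order moments.

## 2 Preliminaries

We maximize $f$ over $\mathcal X=[0,1]^d$, with $d$ fixed, and observe $y_t=f(x_t)+\epsilon_t$. The noise is conditionally $R$-sub-Gaussian given the past and the algorithm's internal randomness. Lower bounds use independent $\mathcal N(0,1)$ noise.

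### 2.1 Regularity Assumptions

A kernel is *stationary* if $k(x,x')=\kappa(x-x')$ for a real, continuous, positive definite function $\kappa$ on $\mathbb R^d$. By Bochner's theorem, $\kappa(u)=\int\cos(\omega\cdot u)\,\Lambda(d\omega)$ for a finite measure $\Lambda$.

For $0<h\le1$, we call a stationary kernel *$h$-regular* if
$$\kappa(0)\le1,\qquad \kappa(0)-\kappa(u)\le\|u\|_\infty^h .$$
It is *regular* if this holds for some $h$. Every Hölder continuous stationary kernel is regular after multiplication by a constant. We write $H_k$ for the RKHS and assume $\|f\|_k\le B$.

### 2.2 Gaussian process bandit optimization

For a design $X=(x_1,\dots,x_n)$ with kernel matrix $K$, put
$$w_k(x)=(K+I)^{-1}[k(x,x_i)]_{i\le n}.$$
The posterior mean is $\mu_k(x)=w_k(x)^\top y$. The posterior variance is
$$\sigma_k^2(x)=\min_{w}\{e_k(w)^2+\|w\|^2\},\qquad e_k(w)=\Big\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\Big\|_k, \tag{1}$$
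and the minimum is attained at $w_k(x)$. The maximum information gain is $\gamma_n(k)=\max_X\frac12\ln\det(I+K)$.

We use the standard inequalities
$$\gamma_n\Big(\sum_i k_i\Big)\le\sum_i\gamma_n(k_i),\qquad \Big\|\sum_i f_i\Big\|^2_{\sum_i k_i}\le\sum_i\|f_i\|_{k_i}^2. \tag{2}$$
If $\kappa$ is a positive combination of $m$ cosines, then $K$ has rank at most $2m$, so
$$\gamma_n(k)\le m\ln\big(1+n\kappa(0)/m\big). \tag{3}$$

Finally, $\ln\det(I+K)$ is the sum of the terms $\ln(1+\sigma_k^2(x_i))$, each variance being conditioned on the earlier points. Hence, if $n$ points of a compact set $A$ are chosen one at a time by largest variance, then afterwards
$$\max_{x\in A}\ \ln(1+\sigma_k^2(x))\le 2\gamma_n(k)/n. \tag{4}$$

## 3 The Pairwise-GP Algorithm

The algorithm receives a bound $\gamma\ge1$ on the information gain. It may also receive a list $\mathcal K$ of $N$ candidate kernels. We put $N=\infty$ when there is no list, and write
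$$\ell=\min\{\gamma,\,1+\ln N\}.$$

For an integer $J$, let $G$ be the set of centres of the $2^{Jd}$ dyadic cubes of side $2^{-J}$. Let $\Omega=2^{-J}\mathbb Z^d\cap[-2^J,2^J]^d$. Let $\mathcal D$ be the distribution on $\mathcal X$ with independent coordinates, each of density proportional to
$$u\mapsto 1/\max\{\min(u,1-u),\,2^{-J-1}\}.$$

> **Algorithm 1 (Pairwise-GP).** Input: horizon $T$, exploration length $n\le T$, $\gamma$, $J$, and optionally $\mathcal K$.
>
> 1. If $1+\ln N\le\gamma$, set $\mathcal C=\mathcal K$. Otherwise let $\mathcal C$ consist of the kernels $\sum_{\omega\in S}\cos(\omega\cdot(x-x'))$ with $S\subset\Omega$ and $|S|\le48\gamma\ln(4n)$.
> 2. Query $n$ independent points from $\mathcal D$.
> 3. For $x\in G$, compute $\hat f(x)=\max_{k'\in\mathcal C}\min_{k''\in\mathcal C}\mu_{k'+k''}(x)$.
> 4. Query $\hat x=\arg\max_{x\in G}\hat f(x)$ in all remaining rounds.

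**Comparison with related algorithms.** Like GP-EI, Algorithm 1 uses neither $B$ nor $R$. Unlike methods that fit hyperparameters, it never selects a kernel. A sum $k'+k''$ is a valid model as soon as one summand is, and this keeps the max–min in Step 3 close to $f$ from both sides.

### 3.1 Theoretical Results

Our first result concerns a fixed problem and algorithms that are not told the horizon.

**Theorem 1.** *Let $0<\alpha<1$ and $\alpha^\star=\frac{2+2\alpha}{3+\alpha}$.*

*(a) There is an algorithm, depending only on $\alpha$ and $d$, with the following property. For every regular kernel with $\gamma_T(k)=O(T^\alpha)$, every $f\in H_k$ and every $R$,*
$$\mathbb E R_T=O\big(T^{\alpha^\star}\ln^{d+5}T\big).$$

*(b) For every algorithm and every $\eta>0$, there are a regular kernel with $\gamma_T(k)=O(T^\alpha)$, a function with $\|f\|_k\le1$, and times $T_1<T_2<\cdots$ such that, almost surely,*
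$$R_{T_i}\ge T_i^{\alpha^\star-\eta}\quad\text{for all large } i.$$

Taking $\alpha$ small in (b) rules out every bound of the form $\gamma_T^{\,c}\,T^{2/3-\epsilon}$, even with constants that depend on $k$ and $f$. Matérn kernels have $\alpha=d/(2\nu+d)$ (Janz et al., 2026), which gives the exponent quoted in the introduction.

Our second result measures the value of partial knowledge. Under $\mathcal N(0,1)$ noise, define
$$\mathfrak R_h(T,\gamma,N)=\sup_{\mathcal K}\ \inf_{\text{algorithms}}\ \sup_{k\in\mathcal K,\ \|f\|_k\le1}\mathbb ER_T .$$
Here $\mathcal K$ ranges over sets of at most $N$ kernels that are $h$-regular and have $\gamma_T\le\gamma$. The algorithm may depend on $\mathcal K$ and $T$. Put
$$\Psi=\min\big\{\sqrt{N\gamma T},\ (\gamma\ell)^{1/3}T^{2/3},\ T\big\}.$$

**Theorem 2.** *Let $1\le N\le\infty$ and $1\le\gamma\le T$.*

*(a) For every $h$ and every $T\ge3d$, we have $\mathfrak R_h(T,\gamma,N)\le C_d\,(h^{-1}\ln T)^{d/2+2}\,\Psi$.*

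*(b) For every $\eta>0$ there are $h>0$ and $T_0$, depending only on $\eta$, such that $\mathfrak R_h(T,\gamma,N)\ge T^{-\eta}\,\Psi$ whenever $T\ge T_0$ and $\gamma\ge T^\eta$.*

For $\gamma\le\sqrt T$ this gives three regimes.

| Number of candidates | Minimax regret | Strategy attaining it |
|---|---|---|
| $N\le(T/\gamma)^{1/3}$ | $\sqrt{N\gamma T}$ | Elimination with the sum of all kernels |
| $(T/\gamma)^{1/3}\le N\le e^\gamma$ | $(\gamma\ln N)^{1/3}T^{2/3}$ | Algorithm 1 with the list |
| $N\ge e^\gamma$ | $(\gamma T)^{2/3}$ | Algorithm 1 without the list |

In (b), $h$ must depend on $\eta$. For fixed $h$, plain discretization has a regret exponent below one, whereas $\Psi$ can equal $T$.

### 3.2 Proof Sketch for the Upper Bounds

The upper bounds for Algorithm 1 follow from one estimate, proved in Appendix A.

**Proposition 1.** *Let $k$ be $h$-regular with $\gamma_n(k)\le\gamma$, and let $T\ge3d$ and $J\ge1+3h^{-1}\log_2T$. If a list is given, assume that it contains $k$ and that its members are stationary with $\gamma_n\le\gamma$. If $n\ge C_dJ^{d+4}\gamma\ell$, then with probability at least $1-1/T$,*
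$$\max f-f(\hat x)\le C_dJ^{d/2+2}\,(B+R\sqrt\ell)\sqrt{\gamma/n}.$$

Appendix B balances this error against the cost of exploring.

If only reported points are charged, as in Tran-The et al. (2022), one can explore throughout and recompute $\hat x$ at $n=1,2,4,\dots$. Their total regret is then $\tilde O(\gamma\sqrt T)$, even without a list. So the two notions of regret, which obey the same bound for GP-EI with a known kernel, separate polynomially when the kernel is unknown.

### 3.3 Proof Sketch for the Lower Bounds

The complete proofs are in Appendix C. They have three ingredients.

**Making information expensive.** We read $O(\ln T)$ digits off $x$ using cosines, and penalize points at which many digits are switched on. A *clause* is a product of digits. It has few frequencies, yet a random clause almost vanishes at any given unpenalized point. To learn about clauses, the algorithm must pay the penalty.

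**Hiding the maximizer.** We add $s\approx\gamma$ clauses of amplitude $a$, all biased towards one secret digit pattern. The peak has height about $as$. The bias is almost invisible in low-order moments, so the secret stays hidden during about $a^{-2}$ penalized queries. The regret is at least about $\min\{a^{-2},Ta\gamma\}$, which is $(\gamma T)^{2/3}$ for the best $a$.

**Shortening the list.** The sum of the clauses deviates from its mean by only about $a\sqrt s$. Therefore $n$ queries are sensitive only to its first $a^2sn$ moments or so. Carathéodory's theorem gives a prior with the same moments and roughly $\exp(a^2sn)$ atoms. This produces the factor $(\ln N)^{1/3}$.

## 4 Related Works

Section 1 discussed unknown hyperparameters. Wang (2026) also analyzes GP-UCB with estimated covariance parameters. Kassraie et al. (2023) select among linear models with regret logarithmic in their number, under an exploration condition.

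The idea that informative but costly actions force regret $T^{2/3}$ appears for sparse linear bandits in Hao et al. (2020). Jang et al. (2022) sharpened the dependence on the sparsity. Those constructions use exponentially large action sets with freely designed features. Here the features must be sinusoids on an interval, and polynomially many actions suffice to approximate the maximum.

Our lower bound also draws on moment-matching priors (Lepski et al., 1999) and on planted constraint satisfaction problems with limited independence (Feldman et al., 2018).

The upper bound combines known ideas. The boundary-weighted design follows Avron et al. (2019). Meyer and Musco (2020) used such a design for $L^2$ regression with unknown hyperparameters. Lemma 2 is a form of leverage score sampling of Fourier features (Avron et al., 2017). Pairwise estimators for unions of convex sets are due to Cai and Low (2004) and Juditsky and Nemirovski (2020). Related estimation problems with unknown Fourier structure are studied by Ostrovskii (2024) and van Doornmalen et al. (2026).

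## 5 Conclusion

The norm and the noise level can be withheld without losing a $\gamma_T\sqrt T$ guarantee on cumulative regret. The kernel cannot, and we have determined the resulting exponents.

Our lower bounds lose an arbitrarily small power of $T$. They use kernels with irregular spectra, so they do not preclude better rates for particular parametric families. The upper bounds need a bound on the information gain, and Algorithm 1 takes exponential time when it has no list.

# Supplementary Material

Auxiliary notation is local to each appendix. In Appendix A, $C$ denotes constants that depend only on $d$.

## A Proof of Proposition 1

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $k$ be any stationary kernel with $\gamma_n(k)\le s$, where $s\ge1$. Suppose that $g=\lfloor n/(26s(8J)^d)\rfloor\ge1$. For a design of $n$ independent points from $\mathcal D$ and any $x\in G$,*
$$\mathbb P\big(\sigma_k^2(x)>5/g\big)\le e^{-g/8}.$$

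*Proof.* Let $\rho_i\ge2^{-J-1}$ be the distance of the $i$th coordinate of $x$ from $\{0,1\}$, and let $Q=\prod_i[0,\rho_i]$. For $U\in Q$, the window $x-U+Q$ lies in $\mathcal X$. On this window the $i$th coordinate is within $2\rho_i$ of $\{0,1\}$. Each marginal of $\mathcal D$ has normalizing constant $2(1+J\ln2)\le4J$. So $\mathcal D$ dominates $(8J)^{-d}$ times the uniform distribution on the window.

Put $b=\lceil12s\rceil$ and form $g$ disjoint groups of $2b(8J)^d$ design points. For each group, draw an independent uniform $U\in Q$. By the domination just shown, we may generate the group so that each point is *marked* with probability $(8J)^{-d}$ and marked points are uniform on the window. By Chernoff's bound, the group has at least $b$ marked points with probability at least $3/4$.

Translate $x$ and the first $b$ marked points by $U-x$. They become $b+1$ independent uniform points of $Q$. By stationarity, the posterior variance at the target is unchanged.

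Repeating each point $g$ times shows that $\gamma_{b+1}(gk)\le\gamma_n(k)\le s$. Expand the log-determinant for $gk$ into successive variances, with the target last. The expected terms are nonincreasing and sum to at most $2s$. Hence, conditioning only on the $b$ marked points,
$$\mathbb E\ln(1+\sigma^2_{gk}(x))\le 2s/(b+1)\le1/6.$$
By Markov's inequality, $\sigma_{gk}^2(x)\le1$ with probability at least $3/4$.

Thus each group, independently and with probability at least $1/2$, supports weights with $g\,e_k(w)^2+\|w\|^2\le1$. By Hoeffding's inequality, at least $g/4$ groups do so, except with probability $e^{-g/8}$. The average $\bar w$ of their weights has $e_k(\bar w)^2\le1/g$ by convexity. It has $\|\bar w\|^2\le4/g$ because the supports are disjoint. Now apply (1). ∎

**Lemma 2.** *Under the assumptions of Proposition 1, for every design of $n$ points there is $k^\circ\in\mathcal C$ whose kernel matrix satisfies $K\preceq2(K^\circ+I)$.*

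*Proof.* If $\mathcal C=\mathcal K$, take $k^\circ=k$. Otherwise, note that $\kappa(0)-\kappa(u)\le T^{-3}$ for $\|u\|_\infty\le2^{1-J}$. Averaging over the segment $[0,2^{1-J}]$ of the $i$th axis gives $\Lambda\{|\omega_i|>2^J\}\le2T^{-3}$.

Delete the frequencies outside $[-2^J,2^J]^d$ and round the others to $\Omega$. This changes each entry of $K$ by at most $3dT^{-3}\le n^{-2}$. The new matrix is
$$\tilde K=\sum_{\omega\in\Omega}\lambda_\omega C_\omega,\qquad C_\omega=[\cos(\omega\cdot(x_i-x_j))]_{i,j}\succeq0,$$
with $\lambda_\omega\ge0$ and $\sum_\omega\lambda_\omega\le1$. The matrix $A=I+\tilde K$ satisfies $K\preceq A$ and $\ln\det A\le2\gamma+1\le3\gamma$.

Let $\tau_\omega=\lambda_\omega\operatorname{tr}(A^{-1}C_\omega)$, so that $\sum_\omega\tau_\omega\le\ln\det A$. Put $c=8\ln(4n)$, and include each $\omega$ in $S$ independently with probability $p_\omega=\min\{1,c\tau_\omega\}$. With probability at least $1/2$, $|S|\le48\gamma\ln(4n)$.

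We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $n\times n$ matrices have norms at most $1/c$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $ne^{-c/8}$. Apply this to
$$A^{-1/2}\Big(I+\sum_{\omega\in S}\frac{\lambda_\omega}{p_\omega}C_\omega\Big)A^{-1/2},$$
cutting the deterministic summands into small pieces. The failure probability is at most $1/4$, so some $S$ has both properties.

Finally, $\operatorname{tr}(A^{-1}C_\omega)\ge n/(n+1)$, so $\lambda_\omega/p_\omega\le1$ on $S$. Hence $K\preceq A\preceq2(I+\sum_{\omega\in S}C_\omega)$. ∎

### A.2 Bounding the estimation error

Let $\mathcal C^+=\mathcal C\cup\{k\}$. By (2) and (3), every sum of two members of $\mathcal C^+$ has information gain at most $s=C\gamma J^2$. Also
$$u:=\ln\big(3T\,|G|\,|\mathcal C^+|^2\big)\le C\ell J^2.$$
The condition on $n$ ensures that $g\ge8u$ in Lemma 1. Put $\sigma=\sqrt{5/g}\le CJ^{d/2+1}\sqrt{\gamma/n}$.

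The design is drawn before the noise, and $\|w_k(x)\|\le\sigma_k(x)$ for every kernel by (1). A union bound therefore shows that, with probability at least $1-1/T$,
$$\sigma_{k'+k''}(x)\le\sigma,\qquad |w_{k'+k''}(x)^\top\epsilon|\le R\sigma\sqrt{2u}$$
for all $x\in G$ and $k',k''\in\mathcal C^+$. We work on this event.

Take $k^\circ$ from Lemma 2. Let $f_X$ be the vector of noiseless values, and let $f^\circ$ be the posterior mean computed from $f_X$ under $k^\circ$. Since $f_Xf_X^\top\preceq B^2K$,
$$\|f^\circ\|_{k^\circ}^2+\|f_X-f^\circ_X\|^2=f_X^\top(K^\circ+I)^{-1}f_X\le2B^2.$$
By (1), (2) and Cauchy–Schwarz, for every $k''\in\mathcal C^+$,
$$|w_{k^\circ+k''}(x)^\top f_X-f^\circ(x)|\le\sqrt2B\sigma.$$

For $k''=k$, the same weighted sum is also within $B\sigma$ of $f(x)$. Hence $|f^\circ(x)-f(x)|\le(1+\sqrt2)B\sigma$, and
$$|\mu_{k^\circ+k''}(x)-f(x)|\le\Delta:=(4B+R\sqrt{2u})\,\sigma\qquad(k''\in\mathcal C,\ x\in G).$$
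It follows that
$$f(x)-\Delta\le\min_{k''}\mu_{k^\circ+k''}(x)\le\hat f(x)\le\max_{k'}\mu_{k'+k^\circ}(x)\le f(x)+\Delta.$$
By regularity, some point of $G$ has value within $B\sqrt{2T^{-3}}$ of $\max f$. So $\max f-f(\hat x)\le2\Delta+B\sqrt{2T^{-3}}$, which proves Proposition 1. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1(a)

Use epochs of doubling length. In an epoch of length $T$, run Algorithm 1 without a list and with
$$n=\lceil T^{\alpha^\star}\rceil,\qquad\lambda=n^{\alpha/(1+\alpha)},\qquad\gamma=\lambda\ln T,\qquad J=\lceil\ln^2T\rceil.$$
We apply Proposition 1 to the kernel $k/\lambda$, under which $f$ has norm at most $B\sqrt\lambda$.

The quantity $\gamma_n(k/\lambda)$ is the largest mutual information between a GP with kernel $k$ and $n$ observations of noise variance $\lambda$. Put $m=\lceil n/\lambda\rceil$. By (4), $m$ greedy observations of unit noise variance leave posterior variance at most $3\gamma_m(k)/m$ everywhere. Conditioning on them first and using the chain rule gives
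$$\gamma_n(k/\lambda)\le\gamma_m(k)+\frac n{2\lambda}\cdot\frac{3\gamma_m(k)}m\le3\gamma_m(k)=O(\lambda).$$

Since $\alpha<1$, all assumptions of Proposition 1 hold once $T$ is large. The expected regret of the epoch is then
$$O\big(n+T\lambda n^{-1/2}\ln^{d+5}T\big)=O\big(T^{\alpha^\star}\ln^{d+5}T\big).$$
Summing over epochs proves the claim. ∎

### B.2 Proof of Theorem 2(a)

Let $J=\lceil1+3h^{-1}\log_2T\rceil$. The bound $2T$ is trivial.

If $\gamma\ell\le T$, run Algorithm 1 with $n=\lceil(\gamma\ell)^{1/3}T^{2/3}\rceil$. Proposition 1 gives
$$\mathbb ER_T\le2n+2+C_dTJ^{d/2+2}\sqrt{\gamma\ell/n},$$
which has the required order. If the condition on $n$ fails, this bound exceeds $2T$ for a suitable $C_d$ and holds trivially.

For the remaining bound, assume $s=N\gamma\le T$. By (2), the sum of all candidates has information gain at most $s$, and $f$ has norm at most one under it. Run batched elimination (Li and Scarlett, 2022) on $G$ with this kernel. Batch $j\ge0$ chooses $n_j=2^j\lceil3s\rceil$ surviving points by largest variance, ignoring earlier batches.

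By (4), the variances of the survivors are then at most $3s/n_j$. With probability at least $1-1/T$, in every completed batch all their posterior means have error at most
$$\Delta_j=\Big(1+\sqrt{2\ln(2T^2|G|)}\Big)\sqrt{3s/n_j}.$$
Discard the points whose mean is more than $2\Delta_j$ below the largest. The best grid point survives, and every survivor is within $4\Delta_j$ of it in value. Summing over batches gives $\mathbb ER_T\le C_d\sqrt{JN\gamma T}$. ∎

## C Proofs of the Lower Bounds

We take $d=1$. For larger $d$, let all functions and kernels depend on the first coordinate only.

Fix $0<\beta<1/20$. In this appendix constants depend only on $\beta$, and $T$ is sufficiently large. Fix a prime $q$ with $\ln(q/3)\ge50/\beta$, and put $w_0=\lceil12\ln T/\ln(q/3)\rceil$. Then
$$(3/q)^{w_0}\le T^{-12},\qquad 3^{w_0}\le T^{\beta/3}. \tag{5}$$

### C.1 Digits and the penalty

Let $D=O(\ln T)$ be a positive multiple of $q$. Define the *digits*, their mean and the *penalty* by
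$$b_e(x)=\cos^2\big(\pi T^2(2q)^ex\big),\qquad \bar b=\frac1D\sum_{e=1}^Db_e,\qquad f_0=-\frac{T^{-\beta}}8\Big(\bar b-\frac2qb_{D+1}\Big)^2.$$
Call $x$ *cheap* if $\bar b(x)\le3/q$, and *costly* otherwise. At costly points, $f_0\le-T^{-\beta}/(8q^2)$.

An expression $\varphi=\sum_{j\le m}c_j\cos(\omega_jx+\phi_j)$ is a *cosine sum* with $m$ terms and *weight* $A=\sum_j|c_j|$. Frequencies may repeat. We attach to it the kernel
$$k_\varphi(x,x')=2A\sum_j|c_j|\cos(\omega_j(x-x')).$$
This kernel has variance $2A^2$ and does not depend on the phases. By (2), $\|\varphi\|^2_{k_\varphi}\le1/2$.

A product of $w$ digits has at most $3^w$ terms and weight one. The penalty has $O(\ln^2T)$ terms and weight at most $T^{-\beta}/4$. Since $D=O(\ln T)$, all frequencies used below are at most $T^{C_1}$ for a constant $C_1\ge1$.

**Lemma 3.** *(a) Let $S\subset[D]$ have $D/q$ elements. Every interval $[jT^{-2},(j+1)T^{-2}]$ with $j$ an integer contains a point at which $f_0=0$ and $b_e\ge1/2$ for all $e\in S$.*

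*(b) Let $\gamma\ge T^\beta$. Let $f_1$ be a cosine sum with at most $\gamma T^{-\beta/2}$ terms, weight at most $T^{-2\beta}$, and frequencies at most $T^{C_1}$. Then $k=k_{f_0}+k_{f_1}$ satisfies, with $h=\beta/C_1$,*
$$\|f_0+f_1\|_k\le1,\qquad\gamma_T(k)\le\gamma,\qquad\kappa(0)\le\tfrac12T^{-2\beta},\qquad\kappa(0)-\kappa(u)\le T^{-\beta}|u|^h.$$

*Proof.* (a) For $\tau\in[0,1]$, define $x$ by
$$T^2x=j+\tfrac12\sum_{e\in[D]\setminus S}(2q)^{-e}+\tfrac\tau2(2q)^{-D-1}.$$
For $e\le D$, the number $T^2(2q)^ex$ is within $1/(2q)$ of $\frac12\mathbf 1\{e\notin S\}$ modulo one. So $|b_e(x)-\mathbf 1\{e\in S\}|\le1/q$, and $0\le\bar b(x)\le2/q$. Meanwhile $b_{D+1}(x)=\cos^2(\pi\tau/2)$ runs from one to zero. The intermediate value theorem gives a zero of $f_0$.

(b) The first three claims follow from (2), (3) and the bounds on the weights. For the last, use
$$\kappa(0)-\kappa(u)\le2\kappa(0)\min\{1,T^{C_1}|u|\}\le T^{-2\beta}(T^{C_1}|u|)^h.\qquad∎$$

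### C.2 Short lists

**Proposition 2.** *Let $T^{2\beta}\le\gamma\le T$ and $\Psi_1=\min\{\sqrt{N\gamma T},\gamma^{1/3}T^{2/3}\}$. Then $\mathfrak R_h(T,\gamma,N)\ge T^{-3\beta}\Psi_1$.*

*Proof.* Put
$$w=\lfloor\log_q\min(N,T)\rfloor\le w_0,\quad D=q\max(w,1),\quad m=\lfloor\gamma T^{-\beta}\rfloor,\quad \Delta=T^{-1-2\beta}\Psi_1.$$
Label the digits by pairs $(j,c)$ with $c\in[q]$. The normalized Fejér kernel
$$F(x)=\sum_{|j|<m}\frac{m-|j|}{m^2}\cos(2\pi jx)$$
satisfies $0\le F\le F(0)=1$ and $\sum_{i=0}^{m-1}F(x-i/m)=1$. For $v\in[q]^w$ and $0\le i<m$, define
$$\psi_{v,i}(x)=F(x-i/m)\prod_{j\le w}b_{j,v_j}(x),\qquad f_{v,i}=f_0+\Delta\psi_{v,i}.$$

The sum $\Delta\psi_{v,i}$ has at most $2m3^w$ terms and weight $\Delta$, so Lemma 3(b) applies. The index $i$ affects only phases, so these functions need just $q^w\le N$ kernels. The function $f_0$ also has norm at most one under each of them.

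Lemma 3(a) and the bound $|F'|\le2\pi m$ give $\max f_0=0$ and $\max f_{v,i}\ge\Delta2^{-w-1}$. By the AM–GM inequality, the average of $\psi_{v,i}(x)$ over $(v,i)$ is at most $\bar b(x)^w/m$.

We may assume that the algorithm has expected regret at most $\Psi_1$ on $f_0$. Under $f_0$ it then makes at most $8q^2T^\beta\Psi_1$ costly queries in expectation. Write $P_0$ and $P_{v,i}$ for the laws of the interaction. Since $\psi_{v,i}^2\le\psi_{v,i}$, the average of $\mathrm{KL}(P_0\|P_{v,i})$ is at most
$$\frac{\Delta^2}{2m}\Big(8q^2T^\beta\Psi_1+T(3/q)^w\Big)\le CT^{-2\beta}\,\frac{\Psi_1^2}{\gamma T^2}\Big(\Psi_1+\frac TN\Big)=O(T^{-2\beta}).$$

By Markov's inequality, the event $\sum_t\psi_{v,i}(x_t)>T2^{-w-2}$ has average $P_0$-probability at most $2^{w+2}/m=o(1)$. By Pinsker's inequality, its $P_{v,i}$-probability is at most $1/2$ for some $(v,i)$. Outside this event the regret on $f_{v,i}$ is at least $T\Delta2^{-w-2}$. The claim follows from (5). ∎

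### C.3 Comparing two priors under adaptive queries

A *probe* makes $n$ adaptive queries $u_1,\dots,u_n$ under $\mathcal N(0,1)$ noise and then names $T$ further points $u_{n+1},\dots,u_{n+T}$. By conditioning on its internal randomness, we may take it to be deterministic.

**Lemma 4.** *Let a probe observe the function $\varphi+az$, where $\varphi$ is fixed, $0\le a\le1$, and $z$ is a random function with $|z|\le1$ and law $\Pi$ or $\Pi'$. Let*
$$\Phi=c_0+\sum_{t\ge1}c_tz(u_t),$$
*where the coefficients depend only on the observations and $\sum_{t\ge0}|c_t|\le A$. Suppose that, whenever some coefficient is nonzero, the mixed moments of order at most $p+1$ of $z$ at the points $u_t$, regarded as fixed, differ by at most $\varepsilon$ between $\Pi$ and $\Pi'$. If $\rho=a\sqrt{en/(p+1)}\le1/2$, then*
$$|\mathbb E_\Pi\Phi-\mathbb E_{\Pi'}\Phi|\le A\,(4\rho^{p+1}+6\varepsilon n^p).$$

*Proof.* Take as reference the law under which the probe observes $\varphi$ alone. Under it, the observations are independent of $z$, and the residuals $\epsilon_t=y_t-\varphi(u_t)$ are independent standard normals. Put
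$$W=\sum_{t\le n}\epsilon_tz(u_t),\qquad V=\sum_{t\le n}z(u_t)^2\le n.$$
Given $z$, the likelihood ratio is $L(a)$, where
$$L(\zeta)=\exp(\zeta W-\zeta^2V/2)=\sum_{j\ge0}\zeta^jH_j.$$

*Terms of high degree.* For complex $\zeta$ we have $|L(\zeta)|=L(\operatorname{Re}\zeta)\,e^{(\operatorname{Im}\zeta)^2V/2}$. Hence $\mathbb E|L(\zeta)|\le e^{|\zeta|^2n/2}$. Cauchy's formula on the circle of radius $\sqrt{j/n}$ gives $\mathbb E|H_j|\le(en/j)^{j/2}$. So the terms with $j>p$ contribute at most $2A\rho^{p+1}$ to $\mathbb E[\Phi L(a)]$ under each prior.

*Terms of low degree.* The sum $\sum_{j\le p}a^jH_j$ is a polynomial of degree at most $p$ in the values $z(u_t)$. The absolute coefficients of $H_j$ sum to at most the $j$th Taylor coefficient of $\exp(\zeta\sum_t|\epsilon_t|+\zeta^2n/2)$. Evaluating this function at $\zeta=1/n$ shows that the absolute coefficients of the whole polynomial sum to at most
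$$n^p\exp\Big(\frac1n\sum_t|\epsilon_t|+\frac1{2n}\Big).$$
By Jensen's inequality, this has mean at most $2e\,n^p\le6n^p$. Multiply the polynomial by $\Phi$ and average over $z$ with the observations fixed. Only moments of order at most $p+1$ occur, so the contributions under the two priors differ by at most $6A\varepsilon n^p$ in expectation. ∎

### C.4 Long lists

**Proposition 3.** *Let $T^{8\beta}\le\ell\le\gamma$ and $\gamma\ell\le T$, and put $n=\lceil(\gamma\ell)^{1/3}T^{2/3}\rceil$. There is a distribution on at most $e^{\ell-1}$ functions $f=f_0+f_1$ under which every algorithm satisfies*
$$\mathbb P\big(R_T\ge T^{-6\beta}n\big)\ge1-O(T^{-1/2}).$$
*Each $f$ has period $T^{-2}$. Each $f_1$ satisfies the hypotheses of Lemma 3(b) and has weight at most $T^{-2\beta}\sqrt{\gamma\ell/n}$.*

*Proof.* Note that $\gamma\ell\le n\le T$. Set
$$w=w_0,\qquad p=\lceil3/\beta\rceil,\qquad r=\lfloor\tfrac\beta3\log_qT\rfloor,\qquad\xi=q^{-3(p+6)/\beta},$$
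$$M=\lceil(p+3)\xi^{-2}\ln T\rceil,\qquad D=Mq,\qquad s=\lfloor\gamma T^{-\beta}\rfloor,\qquad a=T^{-2\beta}\sqrt{\ell/(\gamma n)}.$$
Then
$$a^2n\le T^{-4\beta},\qquad a^2sn\le T^{-5\beta}\ell,\qquad as\le T^{-3\beta}\sqrt{\gamma\ell/n}\le T^{-3\beta}. \tag{6}$$

Label the digits by $(i,c)\in[M]\times\mathbb F_q$. A *clause* is a product of $w$ of these digits, with repetitions allowed. We will take $f_1=aZ$, where $Z$ is a sum of $s$ clauses. By (5) and (6), every such $f_1$ has the stated properties.

**Step 1: two distributions of clauses.** Under $\Pi_0$, the $w$ labels are independent and uniform.

Let $m$ be the least integer with $q^m>2^wq^r$, so that $q^m\le T^\beta$. Given at most $w$ vectors, the spans of their subsets of size at most $r$ cover at most $2^wq^r$ vectors. We can therefore choose $g_1,\dots,g_w\in\mathbb F_q^m$ greedily so that any $r$ of them are linearly independent. For uniform $y\in\mathbb F_q^m$, the variables $Y_j=\langle y,g_j\rangle$ are uniform and $r$-wise independent. They all vanish with probability at least $T^{-\beta}$.

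Draw a secret $\theta\in\mathbb F_q^M$ uniformly. Let $\Pi_\theta$ be the law of
$$z=\prod_{j\le w}b_{i_j,\ \theta_{i_j}+Y_j},$$
where the $i_j$ are uniform on $[M]$ and independent of each other and of $y$. Lemma 3(a), with $S=\{(i,\theta_i):i\le M\}$, gives a point $x_\theta$ such that
$$f_0(x_\theta)=0,\qquad\mathbb E_{\Pi_\theta}z(x_\theta)\ge T^{-\beta}2^{-w}\ge T^{-4\beta/3}. \tag{7}$$

**Step 2: their moments nearly agree.** For $v\in[0,1]^D$ with mean $\bar v$, put
$$\delta_c=\frac1M\sum_{i\le M}v_{i,\theta_i+c}-\bar v\qquad(c\in\mathbb F_q).$$
These numbers sum to zero. Call $v$ *balanced* if $\max_c|\delta_c|\le\xi$. By Hoeffding's inequality, a fixed $v$ is unbalanced with probability at most $2qT^{-2p-6}$ over $\theta$.

Given some points, let $v$ be the entrywise product of their digit vectors. The corresponding mixed moment of $z$ is $\bar v^w$ under $\Pi_0$, and $\mathbb E\prod_j(\bar v+\delta_{Y_j})$ under $\Pi_\theta$. Expand this product. Terms containing between one and $r$ factors $\delta_{Y_j}$ have mean zero. So, for balanced $v$, the two moments differ by at most
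$$2^w\xi^{r+1}\le T^{-p-5}=:\varepsilon.$$

Now fix a probe that observes $aZ$. Let $\mathcal G$ be the event that $v$ is balanced for every choice of at most $p+1$ of its $n+T$ points, with repetitions allowed. Define
$$\Phi=\mathbf 1_{\mathcal G}\Big(1-T\sum_{t>n:\ u_t\text{ cheap}}Z(u_t)\Big).$$
We have $-T^3\le\Phi\le1$. Moreover, $\Phi>0$ implies that $Z<1/T$ at every cheap named point. We show that $\mathbb E\Phi\ge1-O(1/T)$ for three successive laws of $Z$.

**Step 3: independent clauses from $\Pi_0$.** Here the points are independent of $\theta$. A union bound over at most $(2T+1)^{p+1}$ choices gives $\mathbb P(\mathcal G^c)\le1/T$.

Fix one clause $z$ and one named point $u$. If $z$ is removed from the observed function, then $u$ is independent of $z$. In that experiment,
$$\mathbb E[z(u)^2\mathbf 1\{u\text{ cheap}\}]\le(3/q)^w\le T^{-12}.$$
The likelihood ratio for restoring $z$ has second moment at most $e^{a^2n}\le e$. By Cauchy–Schwarz, $\mathbb E[z(u)\mathbf 1\{u\text{ cheap}\}]\le2T^{-6}$ in the actual experiment. Summing over clauses and named points gives $\mathbb E\Phi\ge1-O(1/T)$.

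**Step 4: independent clauses from $\Pi_\theta$.** Change the laws of the clauses from $\Pi_0$ to $\Pi_\theta$ one at a time. At each change, condition on $\theta$ and the other clauses, and apply Lemma 4. The moment hypothesis holds on $\mathcal G$ by Step 2. We may take $A=2T^3$, and $\rho\le T^{-2\beta}$ by (6). The total change in $\mathbb E\Phi$ is at most
$$2sT^3\,(4T^{-6}+6T^{-5})=O(1/T).$$

**Step 5: a law with few atoms.** Fix $\theta$ and let $\bar Z=s\,\mathbb E_{\Pi_\theta}z$. Clauses take values in $[0,1]$ and are $T^{C_1}$-Lipschitz. Hoeffding's inequality on a grid of spacing $T^{-C_1-1}$ gives
$$\|Z-\bar Z\|_\infty\le\Gamma:=C\sqrt{s\ln T}$$
except with probability $T^{-4}$. Condition on this bound. Doing so changes $\mathbb E\Phi$ by $O(1/T)$.

Put $p'=\lceil T^{-4\beta}\ell\rceil\ge T^{4\beta}$. The function $Z$ depends linearly on the multiplicities of the $D^w$ possible clauses. There are at most $(D^w+1)^{p'+1}$ monomials of degree at most $p'+1$ in these multiplicities, including the constant. By Carathéodory's theorem, some law supported on at most that many atoms of the conditioned law gives all these monomials the same expectations. This law does not depend on the probe.

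Apply Lemma 4 to the two laws, with $\varphi=a\bar Z$, $z=(Z-\bar Z)/\Gamma$, amplitude $a\Gamma$, order $p'$, $\varepsilon=0$ and $A=3T^3$. By (6),
$$\rho^2=\frac{e\,a^2\Gamma^2n}{p'+1}=O(T^{-\beta}\ln T)\le\frac14 .$$
So $\mathbb E\Phi$ changes by at most $12T^32^{-p'}=O(1/T)$.

Mixing these laws over $\theta$ defines our prior. The logarithm of its number of atoms is at most
$$M\ln q+(p'+1)\ln(D^w+1)\le\ell-1.$$
Under this prior, for every probe, all cheap named points have $Z\le1/T$ with probability $1-O(1/T)$. Also $s\ge T^{7\beta}/2$, so by (7) every atom satisfies
$$\max f\ge a\,(sT^{-4\beta/3}-\Gamma)\ge asT^{-2\beta}. \tag{8}$$

**Step 6: from probes to regret.** Fix a bandit algorithm. Stop it when it requests its $(n+1)$th costly query, or after $T$ rounds. Let $E$ be the event that $Z\le1/T$ at all cheap queries before the stop.

First answer each cheap query with $f_0$ plus fresh noise, and each costly query correctly. A probe can simulate this experiment and name all the queried points, padding its queries and its list if necessary. So $E$ has probability $1-O(1/T)$ in this experiment.

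Next add $a\min\{Z,1/T\}$ to the cheap answers. The Kullback–Leibler divergence between the two experiments is at most $1/(2T)$, so the probability of $E$ changes by at most $T^{-1/2}$. When driven by the same noise, the second experiment coincides with the true one until $E$ fails. Hence $\mathbb P(E)\ge1-O(T^{-1/2})$ in the true experiment.

By (6), $f\le-T^{-2\beta}$ at costly points. If the algorithm makes more than $n$ costly queries, then $R_T\ge T^{-2\beta}n$. Otherwise, on $E$, every query has value at most $a/T$, and (8) gives
$$R_T\ge asT^{1-2\beta}-a\ge\tfrac13T^{1-5\beta}\sqrt{\gamma\ell/n}\ge T^{-6\beta}n.$$
The last inequality uses $n^3\le8\gamma\ell T^2$. ∎

### C.5 Proof of Theorem 2(b)

We may assume $\eta<1/2$. Take $\beta=\eta/10$.

**Case 1: $\ell\le T^{8\beta}$.** Then $\Psi\le T^{3\beta}\Psi_1$, and Proposition 2 suffices.

**Case 2: $\ell>T^{8\beta}$ and $\gamma\ell\le T$.** Use Proposition 3, and let $\mathcal K$ consist of the kernels that Lemma 3(b) attaches to its atoms. There are at most $e^{\ell-1}\le N$ of them, and $n\ge\Psi$.

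**Case 3: $\ell>T^{8\beta}$ and $\gamma\ell>T$.** Use Proposition 3 with $\ell'=\min\{\ell,\sqrt T\}$ and $\gamma'=T/\ell'\le\gamma$. Then $n=T\ge\Psi$.

In each case $\mathfrak R_h\ge\frac12T^{-6\beta}\Psi\ge T^{-\eta}\Psi$. ∎

### C.6 Proof of Theorem 1(b)

Choose $\beta<1/20$ with $7\beta\le\eta$ and $8\beta\le2\alpha/(3+\alpha)$. Take $T_1$ large and $T_{i+1}=T_i^{C_2}$, where $C_2\ge\max\{C_1+1,3/\beta\}$ is an integer.

Independently for each $i$, draw $f^{(i)}$ from the prior of Proposition 3 with $T=T_i$ and $\gamma=\ell=T_i^{2\alpha/(3+\alpha)}$. Then $n=\lceil T_i^{\alpha^\star}\rceil$ and $\gamma^{1+\alpha}\le n^\alpha$. Let $k^{(i)}$ be the kernel that Lemma 3(b) attaches to $f^{(i)}$, and define
$$f=\sum_{i\ge1}f^{(i)},\qquad k=\sum_{i\ge1}2^ik^{(i)}.$$
By (2), $\|f\|_k\le1$. By Lemma 3(b), $k$ is $h$-regular, since $\sum_i2^iT_i^{-\beta}\le1$.

**Bounding the information gain.** Combine (3) with $\ln(1+y)\le y^\alpha/\alpha$. A kernel with at most $m$ cosines and variance at most $v$ then has $\gamma_t\le\alpha^{-1}m^{1-\alpha}v^\alpha t^\alpha$ for all $t$. The kernel $2^ik^{(i)}$ has two parts:

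- The penalty part has $m=O(\ln^2T_i)$ and $v=2^iT_i^{-2\beta}$.
- The clause part has $m=\gamma$ and $v=2^{i+1}T_i^{-4\beta}\gamma^2/n$, so $m^{1-\alpha}v^\alpha\le(2^{i+1}T_i^{-4\beta})^\alpha$.

Both contributions are summable over $i$. By (2), $\gamma_t(k)=O(t^\alpha)$.

**Bounding the regret at time $T_i$.** Condition on all components except the $i$th. The later components sum to at most $T_i^{-2}$ in supremum norm. Removing them changes the law of the first $T_i$ rounds by at most $T_i^{-3/2}$ in total variation. It changes the regret of any sequence of $T_i$ queries by at most one.

The sum $F$ of the earlier components is $T_i$-Lipschitz, and $f^{(i)}$ has period $T_i^{-2}$. Therefore
$$\max(F+f^{(i)})\ge\max F+\max f^{(i)}-1/T_i .$$
So the regret of any $T_i$ queries on $F+f^{(i)}$ is at least their regret on $f^{(i)}$, minus one.

Since $F$ is fixed, the given algorithm run on $F+f^{(i)}$ defines an algorithm for $f^{(i)}$. Proposition 3 now shows that, on $f$,
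$$R_{T_i}\ge T_i^{\alpha^\star-6\beta}-2\ge T_i^{\alpha^\star-\eta}$$
except with probability $O(T_i^{-1/2})$.

These probabilities are summable. By the Borel–Cantelli lemma, the inequality almost surely holds for all large $i$. By Fubini's theorem, the same is true for some fixed realization of $(f,k)$. ∎
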